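\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{ALemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem*{Examples}{Examples}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GL}{\mathrm{GL}_n}
\newcommand{\SL}{\mathrm{SL}_n}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title{A Change of Variables Formula without Derivatives\\
with Applications to Autoregressive and Residual Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Change of Variables Formula (CVF) uses only the determinant of the Jacobian
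matrix, but its standard versions require the entries of that matrix to exist.
We replace differentiability by one inequality: near almost every point, the
transformation enlarges the volume of most small simplices by at most a bounded
factor. We prove that this factor then converges almost everywhere and that the
CVF holds with the limit as its volume correction. Neither continuity nor
injectivity is needed. The theorem contains the formulas for
$\cL$-diffeomorphisms, approximately differentiable maps and Borel triangular
maps. It also covers infinitely deep residual flows for which no entry of the
Jacobian matrix exists in any coordinates.
\end{abstract}

\section{Introduction}

A normalizing flow models data as the image of a base density $p_Z$ under a
transformation $f$. Its likelihood is computed from the \emph{Change of
Variables Formula (CVF)}, which for a diffeomorphism reads
\begin{align}\label{eq:classic}
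  p_f(x)=\frac{p_Z(f^{-1}(x))}{|\det J_f(f^{-1}(x))|}.
\end{align}
\citet[Thm.~4]{Koenen} proved \eqref{eq:classic} for
\emph{$\cL$-diffeomorphisms}. These are maps that become diffeomorphisms once a
closed null set is deleted from the base space and a null set from the target.
Geometric measure theory goes further and asks only for an approximate
derivative almost everywhere (a.e.) \citep{Federer,Hajlasz,AGS}.

All these results assume that $n^2$ derivatives exist, although
\eqref{eq:classic} involves a single number. That number has a meaning of its
own. It is the factor by which $f$ changes the volume of a small simplex, when
$f$ is applied to the vertices.

We show that an upper bound on this factor is enough. The bound forces the
factor to converge a.e., which is a Rademacher--Stepanov theorem for the
determinant alone (Theorem~\ref{thm:area}). The limit determines the induced
density and decides whether one exists (Theorem~\ref{thm:cvf}). For
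axis-parallel sampling of the simplices, we identify exactly the sequences of
scales for which this is true (Theorem~\ref{thm:gaps}). We then apply the
formula to autoregressive flows with Borel conditioners
(Theorem~\ref{thm:triangular}) and to a residual flow whose blow-ups at almost
every point include all matrices of determinant one (Theorem~\ref{thm:deep}).

\section{Background on Densities and Simplices}

We write $\lambda$ for Lebesgue measure on $\R^n$, and for outer measure on
arbitrary sets. Throughout, $Z\subseteq\R^n$ and $f:Z\to\R^n$ are Lebesgue
measurable, and $f$ is extended by zero outside $Z$. A distribution $\PP_Z$
with density $p_Z$ induces the Borel measure $\PP_f(A)=\PP_Z(f^{-1}(A))$. This
measure is the sum of an absolutely continuous part and a singular part, and it
defines a density model when the singular part vanishes.

The symbols $\xi,\xi_0,\xi_1,\dots$ denote independent standard Gaussian
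vectors in $\R^n$. The Gaussian law is only a convenience:
$F_k(\xi)\to F(\xi)$ in probability if and only if $F_k\to F$ locally in
measure. In these terms, $f$ is \emph{approximately differentiable} at $z$ with
derivative $J_f(z)$ if $(f(z+r\xi)-f(z))/r\to J_f(z)\xi$ in probability as
$r\to0$. Approximate partial derivatives are defined in the same way along the
coordinate lines. Finally,
\begin{align*}
  V(x_0,\dots,x_n):=|\det(x_1-x_0,\dots,x_n-x_0)|
\end{align*}
is $n!$ times the volume of the simplex with vertices $x_0,\dots,x_n$.

\section{The CVF without Derivatives}

The closest earlier result is the area formula for a.e.\ approximately
differentiable maps. It is due to \citet{Federer}, and \citet{Hajlasz} stated
it under the equivalent assumption that all approximate partial derivatives
exist a.e. Its consequence for densities appears in
\citet[Lem.~5.5.3]{AGS}; see \citet{BarilariRizzi} for non-injective maps. A
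separate formula of \citet{BKM} treats increasing Borel triangular maps whose
$i$-th component is absolutely continuous in the $i$-th variable. Neither
result contains the other.

Two other approaches avoid pointwise derivatives by changing what is meant by
the Jacobian. \citet{Magnani} defines it as the density of the pull-back
measure, which for a flow is the very quantity to be computed.
\citet{GladbachOlbermann} work with distributional Jacobians under fractional
Sobolev regularity. We use instead a quantity computed from $n+1$ values of
$f$. Forming Jacobians from the areas of inscribed polygons is an old idea
\citep{Burkill}, but we know of no earlier theorem that derives their
convergence, or the CVF, from a one-sided bound.

\subsection{Simplex-Bounded Maps}

We allow the simplices to shrink at different speeds in different directions.

\begin{Definition}[Gauge]
A \emph{gauge} is a sequence of invertible $n\times n$ matrices $T_k\to0$ such
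that, for some $D<\infty$ and all $k$, the operator norms satisfy
\begin{align*}
  \|T_k^{-1}T_{k+1}\|\le1\qquad\text{and}\qquad\|T_{k+1}^{-1}T_k\|\le D .
\end{align*}
The \emph{standard gauge} is $T_k=2^{-k}I$.
\end{Definition}

\begin{Definition}[Simplex-bounded map]
For $z\in Z$ consider the random volume ratio
\begin{align*}
  Q_k(z):=\frac{V\big(f(z),f(z+T_k\xi_1),\dots,f(z+T_k\xi_n)\big)}
               {V(z,z+T_k\xi_1,\dots,z+T_k\xi_n)} .
\end{align*}
The map $f$ is \emph{simplex-bounded} for the gauge $(T_k)$ if for a.e.\
$z\in Z$ there is $M(z)<\infty$ with
\begin{align}\label{eq:bounded}
  \PP\big(Q_k(z)>M(z)\big)\to0\qquad(k\to\infty).
\end{align}
If $Q_k(z)$ converges in probability to a finite constant, we call this
constant the \emph{simplicial Jacobian} $\Delta_f(z)$.
\end{Definition}

\begin{Examples}\leavevmode
\begin{enumerate}
\item If $f$ is approximately differentiable a.e., then it is simplex-bounded
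for the standard gauge and $\Delta_f=|\det J_f|$. This includes
$\cL$-diffeomorphisms, Lipschitz maps and Sobolev maps.
\item Let $f(z_1,z_2)=(z_1,z_2+g(z_1))$, where $g$ is $\alpha$-H\"older and
possibly nowhere differentiable. For $T_k=\diag(2^{-\beta k},2^{-k})$ with
$\alpha\beta>1$, we have $T_k^{-1}(f(z+T_kx)-f(z))\to x$. Hence $\Delta_f=1$.
\item For $n=1$, condition \eqref{eq:bounded} says that the absolute difference
quotient has a finite approximate upper limit, the classical criterion for
approximate differentiability a.e. For $n\ge2$ it does not bound the difference
quotients.
\end{enumerate}
\end{Examples}

Condition \eqref{eq:bounded} is clearly necessary for $\Delta_f(z)$ to exist.
Up to a null set it is also sufficient, and the limit measures the true change
of volume. The proofs for this section are in Appendix~\ref{app:A}.

\begin{Theorem}[Existence and area formula]\label{thm:area}
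Let $f:Z\to\R^n$ be simplex-bounded for some gauge. Then there is a null set
$N\subseteq Z$ such that $\Delta_f$ exists on $Z\setminus N$ and, for every
measurable $u:Z\to[0,\infty]$,
\begin{align}\label{eq:area}
  \int_Z u\,\Delta_f\,d\lambda
  =\int_{\R^n}\ \sum_{z\in Z\setminus N,\ f(z)=x}u(z)\ d\lambda(x).
\end{align}
The set $N$ may be replaced by any larger null set.
\end{Theorem}

The argument runs as follows. A bound on the volume ratio forces every
nondegenerate blow-up of $f$, suitably normalized, to preserve collinearity.
Such a blow-up is affine if $n\ge2$. So at every small scale at which $Q_k$ is
not small, $f$ is close to an affine map. These affine maps need not converge
and may become arbitrarily eccentric, so the usual decomposition into Lipschitz
pieces is unavailable. We show instead that the image of $f$ nearly fills each
of the ellipsoids they predict. This ties their determinants to the density of
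a measure, and the determinants converge because that measure can be
differentiated.

\subsection{CVF for Simplex-Bounded Maps}

For densities, we obtain the following.

\begin{Theorem}[CVF for simplex-bounded maps]\label{thm:cvf}
Let $f$ and $N$ be as in Theorem~\ref{thm:area}, put
$Z_+=\{z\in Z\setminus N:\Delta_f(z)>0\}$, and let $\PP_Z$ have density $p_Z$.
The absolutely continuous part of $\PP_f$ has density
\begin{align}\label{eq:cvf}
  p_f(x)=\sum_{z\in Z_+,\ f(z)=x}\frac{p_Z(z)}{\Delta_f(z)},
\end{align}
and the singular part has mass $\PP_Z(\Delta_f=0)$. In particular, $f$ induces
a density if and only if $\Delta_f>0$ holds $\PP_Z$-almost surely.
\end{Theorem}

If $f$ is injective on $Z_+$, then \eqref{eq:cvf} equals
$p_Z(f^{-1}(x))/\Delta_f(f^{-1}(x))$ on $f(Z_+)$ and zero elsewhere. For an
$\cL$-diffeomorphism we add its exceptional set to $N$. Then $f(Z_+)$ has full
measure in the target, because diffeomorphisms preserve null sets, and we
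recover the theorem of \citet{Koenen}. By Example~1, the formulas for
approximately differentiable maps of $\R^n$ are special cases as well.

\subsection{Composition}

The layers of a flow may require different gauges, and we do not claim that
their composition is simplex-bounded. The likelihood can still be computed
layer by layer.

\begin{Lemma}[Composition]\label{lem:composition}
Let $f_1,\dots,f_m:Z\to Z$ be simplex-bounded, each for its own gauge. Suppose
that each $f_i$ is injective outside a null set and that $\Delta_{f_i}>0$ a.e.
Then $f=f_m\circ\dots\circ f_1$ induces a density $p_f$, and with $z_0=z$ and
$z_i=f_i(z_{i-1})$,
\begin{align*}
  p_f(f(z))\prod_{i=1}^m\Delta_{f_i}(z_{i-1})=p_Z(z)\qquad(\text{a.e. }z\in Z).
\end{align*}
\end{Lemma}

\subsection{Sharpness of the Gauge Condition}

The constant $D$ prevents a gauge from skipping long ranges of scales. For
diagonal sequences, and in particular for $T_k=r_kI$, its finiteness is
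necessary as well as sufficient for the CVF.

\begin{Theorem}\label{thm:gaps}
Let $T_k$ be diagonal matrices whose diagonal entries are positive,
nonincreasing in $k$ and tend to zero. If
$\sup_k\|T_{k+1}^{-1}T_k\|=\infty$, then there is a measure-preserving Borel map
$f$ of $(0,1)^n$, bijective up to null sets, with $Q_k(z)\to2$ in probability
for a.e.\ $z$.
\end{Theorem}

\section{Non-differentiable Autoregressive and Residual Flows}

We first show that the triangular formula is a special case of
Theorem~\ref{thm:cvf}. We then construct a flow that satisfies our hypothesis
but is neither approximately differentiable nor a triangular map of that kind,
whatever the coordinates.

\subsection{Autoregressive Flows}

An autoregressive flow has the form
\begin{align*}
  f_{\mathrm A}(z)=\big(f_1(z_1),f_2(z_1,z_2),\dots,f_n(z_1,\dots,z_n)\big).
\end{align*}
However rough the dependence on the earlier variables is, a gauge that shrinks
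them fast enough does not see it (proof in Appendix~\ref{app:triangular}).

\begin{Theorem}\label{thm:triangular}
Let each $f_i:\R^i\to\R$ be Borel and have a finite approximate partial
derivative $\partial_if_i$ a.e. Then $f_{\mathrm A}$ is simplex-bounded for a
suitable diagonal gauge, and $\Delta_{f_{\mathrm A}}=\prod_i|\partial_if_i|$
a.e.
\end{Theorem}

\subsection{Infinitely Deep Planar Flows}

A planar flow \citep{Rezende} is a residual map $x\mapsto x+u\,h(w^Tx+b)$. If
$w^Tu=0$, it is invertible and preserves volume. A limit of such layers can
lose every derivative and keep its simplicial Jacobian (proof in
Appendix~\ref{app:deep}).

\begin{Theorem}\label{thm:deep}
Let $n\ge2$. There are planar flows $\phi_j$ with continuous piecewise linear
activations such that $\phi_1\circ\dots\circ\phi_j$ converges uniformly to a
volume-preserving homeomorphism $f$ of $\R^n$ with the following properties at
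a.e.\ $z$.
\begin{enumerate}
\item[(i)] For the standard gauge, $\Delta_f(z)=1$.
\item[(ii)] Every matrix $S$ with $\det S=1$ is the locally uniform limit of
$x\mapsto(f(z+rx)-f(z))/r$ along some sequence $r\to0$.
\item[(iii)] If $\gamma$ is a $C^1$ curve with $\gamma(0)=z$ and
$\gamma'(0)\ne0$, and $\psi$ is a $C^1$ function with $\nabla\psi(f(z))\neq0$,
then $\psi\circ f\circ\gamma$ has no approximate derivative at $0$.
\end{enumerate}
\end{Theorem}

By (iii), at almost every point no entry of the Jacobian matrix exists, even
approximately and even after $C^1$ changes of coordinates in the base and target
spaces. Thus \eqref{eq:bounded} admits strictly more maps than the hypotheses
of \citet{Hajlasz} and \citet{BKM} taken together.

\section{Conclusion}

A one-sided bound on the volumes of small simplices suffices both to define the
Jacobian determinant and to prove the CVF. This places differentiable and
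triangular transformations under one theorem and admits maps of neither kind.
The ratio $Q_k(z)$ is moreover a consistent estimator of the volume correction
that uses $n+1$ evaluations of $f$. Our results give no rate for this
estimator, and they do not say how to choose a gauge for a given model. They
also leave open the case in which the base and target spaces have different
dimensions.

\appendix

\section{The Change of Variables Formula without Derivatives}\label{app:A}

For $n=1$, Theorem~\ref{thm:area} is classical. Since consecutive scales are
comparable, \eqref{eq:bounded} means that
$\operatorname{ap\,lim\,sup}_{y\to z}|f(y)-f(z)|/|y-z|<\infty$. By
\citet[3.1.8]{Federer}, $f$ is then approximately differentiable a.e.\ and
Lipschitz on each of countably many measurable sets covering almost all of $Z$.
The area formula for Lipschitz maps \citep[3.2.3]{Federer} gives
\eqref{eq:area}. In the proof of Theorem~\ref{thm:area} we therefore assume
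$n\ge2$.

After discarding a null set, we may assume that $Z$ and $f$ are Borel. This
does not change the law of $Q_k(z)$ at the remaining points. Put
\begin{align*}
  |h|_k:=|T_k^{-1}h|,\qquad K_k:=\{h:|h|_k\le1\},\qquad
  f_{z,k}(x):=f(z+T_kx)-f(z).
\end{align*}
Then $|h|_k\le|h|_{k+1}\le D|h|_k$, and the ellipsoids $K_k$ decrease to
$\{0\}$.

\subsection{Covering, Rigidity and Compactness}

The first lemma is the usual Vitali argument and holds in every dimension.

\begin{ALemma}\label{lem:cover}
Let $c>0$. Every family of pairs $(y,l)\in\R^n\times\N$ with $y$ in a bounded
set has a countable subfamily with the following properties. The sets
$y^*+cK_{l^*}$ of the selected pairs are disjoint, and for each pair $(y,l)$
there is a selected pair with $l^*\le l$ and $|y-y^*|_{l^*}\le2c$. Moreover, if
$\rho$ is locally integrable, then for a.e.\ $z$ and every $R>0$ the mean of
$|\rho-\rho(z)|$ over $z+RK_k$ tends to zero.
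\end{ALemma}

\begin{proof}
For $l=1,2,\dots$ in turn, select a maximal family of pairs of level $l$ whose
sets are disjoint from each other and from those selected before. Each of these
families is finite. Every $y+cK_l$ meets a selected set of level $l^*\le l$,
and $K_l\subseteq K_{l^*}$ gives the first claim. It follows that the maximal
operator over the sets $z+RK_k$, $k\in\N$, has weak type $(1,1)$. Approximation
by continuous functions gives the second claim for integer $R$, hence for all
$R$.
\end{proof}

In particular, a.e.\ point $z$ of a measurable set $E$ is a \emph{density
point}, meaning that $\lambda((z+RK_k)\setminus E)=o(\lambda(K_k))$ for every
$R$. At such a point, $\PP(z+T_k\xi\in E)\to1$.

The next lemma is a variant of the fundamental theorem of affine geometry in
which injectivity is not assumed.

\begin{ALemma}\label{lem:rigid}
Let $G:\R^n\to\R^n$ be locally Lipschitz, with image not contained in a
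hyperplane. If $V(G(x_0),\dots,G(x_n))=0$ whenever $V(x_0,\dots,x_n)=0$, then
$G$ is affine.
\end{ALemma}

\begin{proof}
Three collinear points have collinear images. Otherwise, $n-2$ further points
of $G(\R^n)$ would complete the images to a nondegenerate simplex. Hence, if
$G(x)\ne G(y)$, the connected set $G([x,y])$ lies on a line and contains
$[G(x),G(y)]$. So $G(\R^n)$ is convex and has positive measure. By Rademacher's
theorem and the area formula for Lipschitz maps, $G$ has an invertible
derivative at some point. After affine changes of coordinates, $G(0)=0$ and
$J_G(0)=I$.

The vectors $G(ty)/t$ and $G(y)$ are linearly dependent. Letting $t\to0$ gives
$G(y)=\kappa(y)y$, where $\kappa$ is continuous and $\kappa(0)=1$. Let $x,y$ be
linearly independent and $t\in\R$. Collinearity of the images of $x$, $y$ and
$(1-t)x+ty$ reads
\begin{align*}
  \kappa\big((1-t)x+ty\big)\,\big[(1-t)\kappa(y)+t\kappa(x)\big]
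  =\kappa(x)\kappa(y).
\end{align*}
If $\kappa(x)\ne\kappa(y)$, the bracket vanishes for some $t$. Thus
$\kappa(x)\kappa(y)(\kappa(x)-\kappa(y))=0$ in every case. Letting $x\to0$
gives $\kappa(y)\in\{0,1\}$, and so $\kappa\equiv1$ by continuity.
\end{proof}

Below we write $\hat x=(1,x)\in\R^{n+1}$, so that
$V(x_0,\dots,x_n)=|\det(\hat x_0,\dots,\hat x_n)|$.

\begin{ALemma}\label{lem:compact}
Let $F_k:\R^n\to\R^n$ be Borel with $F_k(0)=0$. Suppose that
\begin{align}\label{eq:ineq}
  V(F_k(x_0),\dots,F_k(x_n))\le M\,V(x_0,\dots,x_n)
\end{align}
holds with probability tending to one, both for the tuple
$(\xi_0,\dots,\xi_n)$ and for the tuple $(0,\xi_1,\dots,\xi_n)$. If
$V(0,F_k(\xi_1),\dots,F_k(\xi_n))$ does not tend to zero in probability, then
along a subsequence there are $B_k\in\GL$ with $B_k^{-1}F_k(x)\to x$ for a.e.\
$x$.
\end{ALemma}

\begin{proof}
Pass to a subsequence along which both failure probabilities are summable and
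$\PP(V(0,F_k(\xi_1),\dots,F_k(\xi_n))>c)>c$ for some $c>0$. Call a tuple
\emph{admissible} if it satisfies \eqref{eq:ineq} for all large $k$. This does
not depend on the order of the points, and tuples with a repeated point are
admissible. By Borel--Cantelli, a.e.\ tuple $(x_0,\dots,x_n)$ and a.e.\ tuple
$(0,x_1,\dots,x_n)$ is admissible.

Put $a_0=0$. The set of $(a_1,\dots,a_n)$ with
$V(F_k(a_0),\dots,F_k(a_n))>c$ for infinitely many $k$ has Gaussian measure at
least $c$. By Fubini, we can choose an element of it such that $a_0,\dots,a_n$
are affinely independent and the following holds. For every subtuple $a_I$ of
$n-1$ of the points $a_0,\dots,a_n$, the tuple $(x,y,a_I)$ is admissible for
a.e.\ $(x,y)$, and each tuple $(x,a_i,a_I)$ is admissible for a.e.\ $x$.
Restrict to those infinitely many $k$, define $B_k$ by $B_ka_i=F_k(a_i)$, and
put $G_k=B_k^{-1}F_k$. Then $G_k(a_i)=a_i$, and
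$|\det B_k|\ge c/V(a_0,\dots,a_n)$. Hence on admissible tuples $G_k$ eventually
satisfies \eqref{eq:ineq} with a fixed constant $M'$.

The vectors $\hat a_i$ form a basis of $\R^{n+1}$, so
$\omega\mapsto\max_I|\omega\wedge\bigwedge_{i\in I}\hat a_i|$ is a norm on
$\Lambda^2\R^{n+1}$. Also
$|p-q|\le|\hat p\wedge\hat q|\le(1+|p|)|p-q|$. Therefore
\begin{align*}
  C^{-1}|p-q|\le\max_IV(p,q,a_I)\le C(1+|p|)|p-q|\qquad(p,q\in\R^n).
\end{align*}
Consequently, for a.e.\ $y$ and also for $y=a_0,\dots,a_n$,
\begin{align}\label{eq:lip}
  \limsup_k|G_k(x)-G_k(y)|\le C^2M'(1+|x|)|x-y|\qquad\text{for a.e. }x .
\end{align}
Choose a countable dense set $Y$ of such points $y$ that contains all $a_i$.
Let $X$ be the set of full measure on which \eqref{eq:lip} holds for all
$y\in Y$. Since $G_k(a_0)=0$, the sequence $G_k$ is bounded at each point of
$X$, hence at each point of $Y$. A diagonal subsequence converges on $Y$. By
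\eqref{eq:lip} it also converges on $X$, and the limit extends from $X$ to a
locally Lipschitz map $G$ with $G(a_i)=a_i$. This map satisfies \eqref{eq:ineq}
with constant $M'$ for a.e.\ tuple, hence for every tuple. By
Lemma~\ref{lem:rigid} it is affine, so it is the identity.
\end{proof}

\subsection{Affine Approximation on Uniform Sets}

For $M\in\N$ let $Z_M=\{z\in Z:\PP(Q_k(z)>M)\to0\}$. These Borel sets cover
almost all of $Z$. Fix $M$, and for $z\in Z_M$ and $A\in\GL$ define
\begin{align*}
  d_k(z)&:=\EE\min\{Q_k(z),M\},\\
  e_k(z,A)&:=\EE\min\big\{1,|T_k^{-1}A^{-1}f_{z,k}(\xi)-\xi|\big\},\qquad
  e_k(z):=\inf_{A\in\GL}e_k(z,A).
\end{align*}
These functions are Borel in $z$, since the infimum can be taken over rational
matrices. Fix matrices $A_{z,k}$ with $e_k(z,A_{z,k})\le e_k(z)+1/k$.

If $e_k(z,A)\to0$ along a sequence of triples $(z,k,A)$, then
$Q_k(z)/|\det A|\to1$ in probability. If in addition $\PP(Q_k(z)>M)\to0$ along
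that sequence, then $\limsup|\det A|\le M$, and hence
\begin{align}\label{eq:obs}
  Q_k(z)-|\det A|\to0\ \text{ in probability},\qquad d_k(z)-|\det A|\to0 .
\end{align}

\begin{ALemma}\label{lem:dichotomy}
For a.e.\ $z\in Z_M$ we have $\min\{d_k(z),e_k(z)\}\to0$.
\end{ALemma}

\begin{proof}
By Egorov's theorem, we may assume that $z\in E$ is a density point of a set
$E$ on which $\PP(Q_k>M)\to0$ uniformly. Put $F_k=|\det T_k|^{-1/n}f_{z,k}$.
For the tuple $(0,\xi_1,\dots,\xi_n)$, inequality \eqref{eq:ineq} says
$Q_k(z)\le M$. For the tuple $(\xi_0,\xi_0+\xi_1,\dots,\xi_0+\xi_n)$, it fails
with probability at most
\begin{align*}
  \PP(z+T_k\xi_0\notin E)+\sup_{y\in E}\PP(Q_k(y)>M)\to0 .
\end{align*}
The law of this tuple is equivalent to that of $(\xi_0,\dots,\xi_n)$, so the
failure probability tends to zero for the latter too. Suppose that $d_k(z)$ and
$e_k(z)$ both stay above a positive constant along a subsequence. Then $Q_k(z)$
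does not tend to zero in probability along it, and Lemma~\ref{lem:compact}
applies. It gives $e_k(z,|\det T_k|^{1/n}B_kT_k^{-1})\to0$ along a further
subsequence, a contradiction.
\end{proof}

Call a compact set $E\subseteq Z_M$ \emph{uniform} if $f|_E$ is continuous and
both $\PP(Q_k>M)$ and $\min\{d_k,e_k\}$ tend to zero uniformly on $E$. Compact
subsets of uniform sets are uniform. By the theorems of Lusin and Egorov, $Z$
is, up to a null set, a countable disjoint union of uniform sets with varying
$M$.

On a uniform set, approximation in probability improves to approximation at
every point. The estimates resemble those for the almost affine maps of
\citet{ABT}. Here the errors are measured after applying $A_{z,k}^{-1}$, which
makes them insensitive to eccentricity.

\begin{ALemma}\label{lem:affine}
Let $E$ be uniform and $\delta,\eps>0$. There is $k_0$ such that the following
holds whenever $k\ge k_0$, $l\in\{k,k+1\}$, $z,y\in E$, $|y-z|_k\le11$ and
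$d_k(z)\ge\delta$:
\begin{enumerate}
\item[(a)] $|A_{z,k}^{-1}(f(y)-f(z))-(y-z)|_k\le\eps$;
\item[(b)] $\big||\det A_{z,k}|-d_k(z)\big|\le\eps$ and
$|d_l(y)-d_k(z)|\le\eps$;
\item[(c)] $|A_{y,l}^{-1}A_{z,k}h|_l\le2|h|_l$ for all $h\in\R^n$.
\end{enumerate}
\end{ALemma}

\begin{proof}
It suffices to show that (a)--(c) eventually hold along any sequence of such
data $(k,l,z,y)$ with $k\to\infty$. Write $A=A_{z,k}$. Uniformity and
$d_k(z)\ge\delta$ give $e_k(z,A)\to0$. By \eqref{eq:obs},
$|\det A|-d_k(z)\to0$. The vectors $T_k^{-1}(y-z)$ are bounded, so
\begin{align*}
  H(x):=T_k^{-1}\big[A^{-1}(f(y+T_kx)-f(z))-(y-z)\big]\to x
  \quad\text{locally in measure.}
\end{align*}
Put $v=H(0)$. The left side of (a) is $|v|$, and $f_{y,k}=AT_k(H-v)$. Since
$\PP(Q_k(y)>M)\to0$ and eventually $|\det A|\ge\delta/2$, with probability
tending to one
\begin{align*}
  V(v,H(\xi_1),\dots,H(\xi_n))\le\tfrac{2M}{\delta}\,V(0,\xi_1,\dots,\xi_n).
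\end{align*}
This remains true when the left side is divided by $|\hat v|\ge1$. So every
limit point $(s,w)\in\R\times\R^n$ of $\hat v/|\hat v|$ satisfies
\begin{align*}
  |\det((s,w),\hat x_1,\dots,\hat x_n)|
  \le\tfrac{2M}{\delta}\,V(0,x_1,\dots,x_n)
\end{align*}
for almost all, hence for all, $x_1,\dots,x_n$. Taking $x_1=0$ gives
$\det(w,x_2,\dots,x_n)=0$ for all $x_2,\dots,x_n$, so $w=0$. Thus $v\to0$,
which proves (a).

Now $T_k^{-1}A^{-1}f_{y,k}=H-v$ tends to the identity locally in measure. The
matrices $T_k^{-1}T_l$ lie in a compact subset of $\GL$, so $e_l(y,A)\to0$. By
\eqref{eq:obs}, $d_l(y)-|\det A|\to0$, which proves (b). In particular
$d_l(y)\ge\delta/2$ eventually, so also $e_l(y,A_{y,l})\to0$. The deterministic
matrix $T_l^{-1}A_{y,l}^{-1}AT_l$ therefore maps $n$ random vectors converging
in probability to $\xi_1,\dots,\xi_n$ to vectors with the same limits. Hence it
tends to $I$, which proves (c).
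\end{proof}

\subsection{Filling the Predicted Ellipsoids}

For a uniform set $E$ and $z\in E$, put
\begin{align*}
  E_+:=\{y\in E:\liminf_ld_l(y)>0\},\qquad
  \Gamma_{z,k}:=f(z)+A_{z,k}K_k .
\end{align*}
The following lemma is the main step. We try to solve $f(y)=w$ by successive
approximation, as in \citet{Graves}, but with a new linear map at each scale.
We then bound the measure of the set of $w$ for which the iteration stops.

\begin{ALemma}\label{lem:fill}
Let $E$ be uniform, let $z\in E$ be a density point of $E$, and let $\delta>0$.
For all sufficiently large $k$ with $d_k(z)\ge\delta$,
\begin{align*}
  \lambda\Big(\Gamma_{z,k}\setminus f\big(E_+\cap(z+7K_k)\big)\Big)
  \le C_n\,\delta\,\lambda(K_k),\qquad C_n:=3\cdot40^n .
\end{align*}
\end{ALemma}

\begin{proof}
Let $\theta=1/(4D)\le1/4$ and $\eps=\min\{\theta,\delta/2\}$, and take $k_0$
from Lemma~\ref{lem:affine}, to which (a)--(c) refer. Call $(y,l)$ \emph{good}
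if $y\in E$, $l\ge k_0$, $d_l(y)\ge\delta$, and $E$ meets $p+\theta K_l$ for
every $p\in y+K_l$. Since $z$ is a density point, $(z,k)$ is good for all large
$k$ with $d_k(z)\ge\delta$. Fix such a $k$.

\emph{Step 1: comparison across scales.}
Let $(y,l)$ be good and $h\in K_l$. By goodness and (a), there is $y'\in E$
with
\begin{align}\label{eq:step}
  |y'-y-h|_l\le\theta,\qquad
  |A_{y,l}^{-1}(f(y')-f(y))-h|_l\le2\theta\le\tfrac12 .
\end{align}
For any norm $\|\cdot\|$ on $\R^n$, this gives
$\|A_{y,l}h\|\le\|f(y')-f(y)\|+\frac12\max_{h'\in K_l}\|A_{y,l}h'\|$. Hence
\begin{align}\label{eq:norm}
  \max_{h\in K_l}\|A_{y,l}h\|
  \le2\sup\big\{\|f(y')-f(y)\|:y'\in E\cap(y+2K_l)\big\}.
\end{align}
Suppose that $(x,j)$ is also good, with $j\le l$ and $|y-x|_j\le9$. Then
$y+2K_l\subseteq x+11K_j$. For the norm $\|v\|=|A_{x,j}^{-1}v|_j$, estimate (a)
bounds the supremum in \eqref{eq:norm} by $2+2\eps\le5/2$. Using (a) once more,
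we obtain
\begin{align}\label{eq:engulf}
  |A_{x,j}^{-1}(w-f(x))-(y-x)|_j\le6\qquad\text{for all }w\in\Gamma_{y,l}.
\end{align}

\emph{Step 2: the iteration.}
Fix $w\in\Gamma_{z,k}$ and put $y_k=z$. Suppose that $(y_l,l)$ is good and
$w=f(y_l)+A_{y_l,l}h$ with $h\in K_l$. Let $y_{l+1}$ be the point $y'$ of
\eqref{eq:step}. By (c),
\begin{align*}
  |A_{y_{l+1},l+1}^{-1}(w-f(y_{l+1}))|_{l+1}
  \le2D\,|A_{y_l,l}^{-1}(w-f(y_{l+1}))|_l\le4D\theta=1,
\end{align*}
so $w\in\Gamma_{y_{l+1},l+1}$. If $(y_{l+1},l+1)$ is good, we continue.
Otherwise we stop and call $(y_l,l)$ \emph{terminal}. The good pairs of the
iteration satisfy
\begin{align}\label{eq:stay}
  |y_l-y_j|_j\le7\qquad(k\le j\le l).
\end{align}
Indeed, if this holds for $l$, then $|y_{l+1}-y_j|_j\le9$. If $(y_{l+1},l+1)$
is good, then \eqref{eq:engulf} and $w\in\Gamma_{y_j,j}$ improve the bound
to~$7$.

Suppose that the iteration never stops. By \eqref{eq:stay}, $y_l$ converges to
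some $y\in E$ with $|y-y_j|_j\le7$ for all $j\ge k$. By (b),
$d_j(y)\ge\delta/2$ for all $j\ge k$, so $y\in E_+\cap(z+7K_k)$. Estimate
\eqref{eq:norm} for the Euclidean norm and the uniform continuity of $f|_E$
give $w-f(y_l)\to0$. Thus $w=f(y)$. The set in the lemma is therefore covered
by the ellipsoids $\Gamma_{y,l}$ of the terminal pairs arising from all
$w\in\Gamma_{z,k}$.

\emph{Step 3: the terminal ellipsoids.}
Let $(y,l)$ be terminal, with successor $y'$. There are two possible reasons.
If $d_{l+1}(y')<\delta$, then (b) gives $|\det A_{y,l}|\le2\delta$. Otherwise
$E$ misses a set $p+\theta K_{l+1}$ with $p\in y'+K_{l+1}$. This set lies in
$y+3K_l$ and has measure at least $(\theta/D)^n\lambda(K_l)$. Since always
$|\det A_{y,l}|\le M+1$, in both cases
\begin{align}\label{eq:terminal}
  \lambda(\Gamma_{y,l})\le2\delta\,3^{-n}\lambda(y+3K_l)
  +(M+1)(D/\theta)^n\lambda\big((y+3K_l)\setminus E\big).
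\end{align}
Apply Lemma~\ref{lem:cover} with $c=3$ to the terminal pairs. By
\eqref{eq:engulf}, each terminal $\Gamma_{y,l}$ lies in
$f(y^*)+12A_{y^*,l^*}K_{l^*}$ for a selected pair $(y^*,l^*)$. The sets
$y^*+3K_{l^*}$ are disjoint, and by \eqref{eq:stay} they lie in $z+10K_k$.
Summing \eqref{eq:terminal} over the selected pairs bounds the measure in
question by
\begin{align*}
  2\cdot40^n\delta\,\lambda(K_k)
  +12^n(M+1)(D/\theta)^n\lambda\big((z+10K_k)\setminus E\big).
\end{align*}
The last term is $o(\lambda(K_k))$, because $z$ is a density point.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:area}}]
Let $E$ be uniform. If $d_k(z)$ converges at some $z\in E$, then $\Delta_f(z)$
exists and equals the limit. For the limit zero this follows from the
definition of $d_k$. For a positive limit we have $e_k(z,A_{z,k})\to0$, and it
follows from \eqref{eq:obs}.

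\emph{Step 1: $d_k\to0$ a.e.\ on $E\setminus E_+$.}
Otherwise there is a compact set $F\subseteq E\setminus E_+$ of positive
measure on which $\limsup_kd_k>0$. It is uniform, and $F_+=\emptyset$. Let
$z\in F$ be a density point of $F$, and take a subsequence with
$d_k(z)\to d>0$. Along it, $\lambda(\Gamma_{z,k})/\lambda(K_k)\to d$ by
\eqref{eq:obs}. Lemma~\ref{lem:fill} for $F$ now gives $d\le C_n\delta$ for
every $\delta\in(0,d)$, which is impossible.

\emph{Step 2: convergence and change of volume on $E_+$.}
The set $E_+$ is the union of the sets
$\{z\in E:d_k(z)\ge1/m\text{ for all }k\ge m\}$, $m\in\N$. Hence, up to a null
set, it is a countable disjoint union of compact sets $F$ of the following
kind. There are $\delta_0>0$ and $k_1$ such that $d_k\ge\delta_0$ on $F$ for
$k\ge k_1$, Lemma~\ref{lem:affine} holds for $k\geq k_1$ with $\delta=\delta_0$
and $\eps=1/(2D)$, and $|y-z|_{k_1}\le1$ for all $y,z\in F$.

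Fix such an $F$. For distinct $y,z\in F$, let $k\ge k_1$ be the last index with
$|y-z|_k\le1$. Then $|y-z|_k>1/D$, so Lemma~\ref{lem:affine}(a) gives
$f(y)\ne f(z)$. Thus $f|_F$ is a homeomorphism onto a compact set, and
$\mu(B):=\lambda(f(B\cap F))$ is a finite Borel measure.

Let $\eps>0$. By Lemma~\ref{lem:affine}(a) and (b), for all large $k$ and all
$z\in F$,
\begin{align}\label{eq:upper}
  \mu(z+K_k)\le(1+\eps)^n(d_k(z)+\eps)\,\lambda(K_k).
\end{align}
For compact $B\subseteq F$, apply Lemma~\ref{lem:cover} with $c=1/2$ to the
pairs $(y,k)$ with $y\in B$. Together with \eqref{eq:upper}, this gives
$\mu(B)\le C\lambda(B+K_k)$, with $C$ independent of $B$ and $k$. Letting
$k\to\infty$ shows that $\mu$ has a bounded density $\rho$.

Almost every $z\in F$ is a density point of $F$ at which the conclusion of
Lemma~\ref{lem:cover} holds for $\rho$. At such a point, \eqref{eq:upper} gives
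$\rho(z)\le\liminf_kd_k(z)$. For the reverse inequality, let
$0<\delta\le\delta_0$ and let $k$ be large. If $y\in F\cap(z+7K_k)$ and
$f(y)\in\Gamma_{z,k}$, then $|y-z|_k\le1+\eps$ by Lemma~\ref{lem:affine}(a). So
Lemma~\ref{lem:fill} for $F$ yields
\begin{align*}
  (d_k(z)-\eps)\,\lambda(K_k)\le\lambda(\Gamma_{z,k})
  \le\mu\big(z+(1+\eps)K_k\big)+C_n\delta\,\lambda(K_k).
\end{align*}
Divide by $\lambda(K_k)$, let $k\to\infty$, and then let $\eps,\delta\to0$.
This gives $\limsup_kd_k(z)\le\rho(z)$. Hence $\Delta_f$ exists and equals
$\rho$ a.e.\ on $F$, and
\begin{align}\label{eq:piece}
  \lambda(f(B))=\int_B\Delta_f\,d\lambda
  \qquad\text{for all Borel sets }B\subseteq F .
\end{align}

\emph{Step 3: the critical set.}
Let $E_0=\{z\in E:d_k(z)\to0\}$. We claim that the image $\nu$ of
$\lambda|_{E_0}$ under $f$ is singular. This rests on a determinant estimate of
the type studied by \citet{Gressman}, which we prove directly. If $\nu$ is not
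singular, there are a Borel set $Y$ and $L<\infty$ with $\nu(Y)>0$ and
$\nu|_Y\le L\lambda$. The set $W=E_0\cap f^{-1}(Y)$ then has positive measure,
and $\lambda(W\cap f^{-1}(B))\le L\lambda(B)$ for all Borel sets $B$.

Let $z\in W$ be a density point of $W$. For each $k$, let $X_0,\dots,X_n$ be
independent copies of $|\det T_k|^{-1/n}f_{z,k}(\xi)$ conditioned on
$z+T_k\xi\in W$. The conditioning event has probability tending to one, and the
Gaussian density is at most one. So for large $k$ the $X_i$ have density at
most $2L$. Since $\Delta_f(z)=0$, we have $\det(X_1,\dots,X_n)\to0$ in
probability.

Consider the $n+1$ determinants obtained by omitting one of the $X_i$. They are
almost surely nonzero. By symmetry, the one omitting $X_0$ has the largest
modulus with probability at least $1/(n+1)$. In that event, Cramer's rule
places $X_0$ in the parallelepiped $\sum_{i=1}^n[-1,1]X_i$. Therefore
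\begin{align*}
  \frac1{n+1}\le\EE\min\big\{1,\,2^{n+1}L\,|\det(X_1,\dots,X_n)|\big\}\to0,
\end{align*}
a contradiction. So $f$ maps a subset of full measure of $E_0$ into a null set.

\emph{Step 4: summation.}
Apply Steps 1--3 to disjoint uniform sets that exhaust $Z$. We obtain a
partition of $Z$ into a null set $N$, a set on which $\Delta_f=0$ and whose
image is null, and countably many Borel sets on each of which $\Delta_f$
exists, $f$ is injective and \eqref{eq:piece} holds. In particular, null
subsets of $Z\setminus N$ have null images. Hence $N$ may be enlarged, and
\eqref{eq:piece} extends to Lebesgue measurable sets. Summing over the pieces
gives \eqref{eq:area} for indicator functions. The general case follows by
monotone convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cvf}}]
Let $A$ be a Borel set. Apply \eqref{eq:area} to the function that equals
$p_Z/\Delta_f$ on $Z_+\cap f^{-1}(A)$ and zero elsewhere. This gives
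$\PP_Z(Z_+\cap f^{-1}(A))=\int_Ap_f\,d\lambda$. Applied to the indicator of
$Z\setminus(N\cup Z_+)$, formula \eqref{eq:area} shows that this set has a null
image. Since $\PP_Z(N)=0$, the remaining part of $\PP_f$ is singular and has
mass $\PP_Z(\Delta_f=0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:composition}}]
Theorem~\ref{thm:cvf}, applied to a positive density, shows that preimages of
null sets under each $f_i$ are null. So the partial compositions are measurable
and have the same property. Starting from $p_0=p_Z$, the same theorem gives
successive densities $p_i$ with $p_i(f_i(y))\Delta_{f_i}(y)=p_{i-1}(y)$ for
a.e.\ $y$. For a.e.\ $z$, each of these identities holds at $y=z_{i-1}$.
Substituting them into one another proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gaps}}]
We may assume that the first diagonal entry $r_k$ of $T_k$ satisfies
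$\sup_kr_k/r_{k+1}=\infty$. Then we can choose $k_1<k_2<\dots$ and integers
$1=m_0<m_1<\dots$ with
\begin{align*}
  4^jr_{k_j+1}\le2^{-m_j}\le2^{-j}r_{k_j}\qquad(j\ge1).
\end{align*}
Let $b_i(t)$ be the binary digits of $t\in(0,1)$. Define $g(t)$ to have the
digit $b_{m_{j-1}}(t)$ in place $m_j-1$ for $j\ge1$, and the digit $b_{i+1}(t)$
in every other place $i$. This is a permutation of the digits. So $g$ preserves
measure and is bijective up to null sets. Explicitly,
\begin{align*}
  g(t)=2t-b_1(t)+\sum_{j\ge1}2^{1-m_j}\big(b_{m_{j-1}}(t)-b_{m_j}(t)\big).
\end{align*}
By Borel--Cantelli, a.e.\ $t$ has distance at least $2^{-j-m_j}$ from
$2^{-m_j}\mathbb Z$ for all large $j$. Fix such a $t$ and $R>0$. Let
$k_j<k\le k_{j+1}$ and $|h|\le Rr_k$, so that $|h|\le R\,4^{-j}2^{-m_j}$. For
large $j$, the numbers $t$ and $t+h$ share their first $m_j$ digits, and hence
\begin{align*}
  |g(t+h)-g(t)-2h|\le8\cdot2^{-m_{j+1}}\le4\cdot2^{-j}r_k .
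\end{align*}
Thus $f(z)=(g(z_1),z_2,\dots,z_n)$ satisfies
$T_k^{-1}f_{z,k}(x)\to\diag(2,1,\dots,1)x$ for a.e.\ $z$ and every $x$. It
follows that $Q_k(z)\to2$.
\end{proof}

\section{Non-differentiable Autoregressive and Residual Flows}

\subsection{Autoregressive Flows}\label{app:triangular}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:triangular}}]
By Lusin's theorem, there are compact sets $F^i_1\subseteq F^i_2\subseteq\dots$
that cover almost all of $\R^i$ and on each of which $f_i$ is continuous.
Choose a strictly increasing $\varphi:\N\to\N$ such that, for all $i$ and $m$,
\begin{align*}
  |f_i(x)-f_i(y)|\le4^{-m}\qquad
  \text{if }x,y\in F^i_m\text{ and }|x-y|\le m\,2^{-\varphi(m)} .
\end{align*}
Put $a_{k,1}=k$ and $a_{k,i}=\#\{m\ge1:\varphi(m)\le a_{k,i-1}\}$ for $i\ge2$.
Then $a_{k,i}\le a_{k,i-1}$. As $k$ increases, each $a_{k,i}$ tends to infinity
in steps of $0$ or $1$. So $T_k=\diag(2^{-a_{k,1}},\dots,2^{-a_{k,n}})$ is a
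gauge with $D=2$.

Fix $i$ and work in $\R^i$. Let $m=a_{k,i}$, and let $h$ consist of the first
$i$ coordinates of $T_k\xi$. For large $k$ and $j<i$ we have
$a_{k,j}\ge\varphi(m)$, so $|h-h_ie_i|\le2^{-\varphi(m)}|\xi|$, where $e_i$ is
the $i$-th unit vector. For a.e.\ $z\in\R^i$, both $z+h$ and $z+h_ie_i$ lie in
$F^i_m$ with probability tending to one. For the first point this follows from
Lemma~\ref{lem:cover} in $\R^i$. For the second it follows from the
one-dimensional density theorem and Fubini. Hence
$|f_i(z+h)-f_i(z+h_ie_i)|\le4^{-m}$ with probability tending to one. Writing
$\xi^{(i)}=2^mh_i$ for the $i$-th coordinate of $\xi$, we get
\begin{align*}
  2^m\big(f_i(z+h)-f_i(z)\big)\to\partial_if_i(z)\,\xi^{(i)}
  \quad\text{in probability.}
\end{align*}
Consequently, for a.e.\ $z\in\R^n$, the vector
$T_k^{-1}(f_{\mathrm A}(z+T_k\xi)-f_{\mathrm A}(z))$ converges in probability
to $\diag(\partial_1f_1,\dots,\partial_nf_n)\xi$. Taking determinants completes
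the proof.
\end{proof}

\subsection{Infinitely Deep Planar Flows}\label{app:deep}

The activations come from the stopped $4$-adic random walk of \citet{Kahane}.

\begin{ALemma}\label{lem:kahane}
Let $t\ne0$ and $0<\eps\le1$. There is a continuous, $1$-periodic, piecewise
linear function $g$ with $|g|\le1$ and the following two properties. We have
$g'=t$ on $[0,1]$ outside a set of measure at most $\eps$. On every bounded
interval $U$, the function $g$ differs from some affine function by at most
$\eps|U|$.
\end{ALemma}

\begin{proof}
Assume $t>0$, and choose $a\le\eps/6$ with $t/a\in\N$. Let $\tau$ be
$1$-periodic with $\tau(0)=0$ and slopes $1,-1,-1,1$ on the four quarters of
$[0,1]$. Start with $g_0=0$. Obtain $g_{i+1}$ from $g_i$ by adding
$a4^{-i}\tau(4^i\,\cdot)$ on each $4$-adic interval of length $4^{-i}$ on which
$g_i'\ne t$. The slopes $g_i'$ form a simple random walk with step $a$, stopped
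at $t$. By recurrence, $g=g_i$ has the first property for large $i$.

By induction, the slopes of $g_q$ on adjacent $4$-adic intervals of length
$4^{-q}$ differ by at most $2a$. Inside one parent interval this is clear.
Across the boundary of two parents, the difference is unchanged, unless exactly
one parent is stopped, in which case it decreases. Also $|g-g_q|\le a4^{-q}$
for $q\le i$. In particular $|g|\le a$, which settles the case $|U|>1$. If
$4^{-q-1}<|U|\le4^{-q}$, then $g_{\min\{q,i\}}$ has at most one kink inside
$U$. So $g$ is within $2a|U|+4a|U|\le\eps|U|$ of an affine function on $U$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:deep}}]
\emph{Construction.}
The group $\SL$ is generated by the shears $I+tuw^T$, where $u\ne w$ are
standard unit vectors and $t\neq0$. So we can choose shears
$S_j=I+t_ju_jw_j^T$ whose products $P_j=S_1\cdots S_j$ accumulate at every
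element of $\SL$. Let $g_j$ now denote the function of Lemma~\ref{lem:kahane}
for $t=t_j$ and $\eps=2^{-j}$, and put $L_j=\Lip(g_j)+2$. Choose $c_j\in(0,1)$
such that $g_j$ has slope $t_j$ throughout $(s-c_j,s+c_j)$ for all $s\in[0,1]$
outside a set of measure at most $2^{1-j}$. For numbers $s_j\in(0,1)$ put
\begin{gather*}
  \phi_j(x)=x+s_j\,g_j(w_j^Tx/s_j)\,u_j,\qquad
  \Phi_j=\phi_1\circ\dots\circ\phi_j,\qquad\Phi_0=\mathrm{id},\\
  \rho_j=c_js_j,\qquad r_j=\frac{\rho_j}{2j},\qquad\sigma_j=\sum_{i>j}s_i .
\end{gather*}
Choose the $s_j$ inductively, decreasing so fast that
\begin{align*}
  \Lip(\Phi_{j-1})\,s_j\le2^{-j}\qquad\text{and}\qquad L_j^2\sigma_j\le r_j/j .
\end{align*}
In particular $\rho_{j+1}\le\sigma_j\le\rho_j/8$. Both $\Phi_j$ and
$\Phi_j^{-1}=\phi_j^{-1}\circ\Phi_{j-1}^{-1}$ converge uniformly, so
$f=\lim_j\Phi_j$ is a homeomorphism. The maps
\begin{align*}
  \Theta_j:=\Phi_j^{-1}\circ f=\lim_{i\to\infty}\phi_{j+1}\circ\dots\circ\phi_i
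\end{align*}
preserve volume, as uniform limits of maps that do. They satisfy $\Theta_0=f$,
$\Theta_{j-1}=\phi_j\circ\Theta_j$ and $|\Theta_j(x)-x|\le\sigma_j$.

\emph{Local form.}
Almost every $z$ has two properties. First, by Borel--Cantelli, there is $j_0$
such that for all $i>j_0$ the map $\phi_i$ is affine with linear part $S_i$ on
the open ball of radius $\rho_i$ around $z$. Second, since the $\Theta_i$
preserve volume, every $\phi_i$ is affine near $\Theta_i(z)$. Fix such a $z$.
By the second property, near $z$ the map $f$ is $\Theta_{j_0}$ followed by an
affine map of determinant one. If $|x-z|\le jr_j=\rho_j/2$ and $j_0<i\le j$,
then $|\Theta_i(x)-z|\le\rho_j/2+\sigma_i<\rho_i$. By the first property, there
is therefore a matrix $B\in\SL$, independent of $j$, such that for all large
$j$
\begin{align}\label{eq:local}
  f(x)-f(z)=BP_j\big(\Theta_j(x)-\Theta_j(z)\big)\qquad(|x-z|\le jr_j).
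\end{align}

\emph{Proof of (i).}
Let $j$ be large and $r_j\le r\le r_{j-1}$. On the interval of length $2jr$
centered at $w_j^Tz$, the function $s_jg_j(\cdot/s_j)$ is within $2^{1-j}jr$ of
an affine function. Its slope $\alpha$ satisfies $|\alpha|\le L_j-1$. Put
$\Sigma=I+\alpha u_jw_j^T$ and $A=BP_{j-1}\Sigma\in\SL$. Then
$\Sigma^{-1}u_j=u_j$, and both $\|\Sigma^{-1}\|$ and $\Lip(\phi_j)$ are at most
$L_j$. Apply \eqref{eq:local} with $j-1$ in place of $j$, and use
$|\Theta_{j-1}-\phi_j|\le L_j\sigma_j$. For $|x|\le j-1$ this gives
\begin{align*}
  \big|A^{-1}(f(z+rx)-f(z))-rx\big|
  &\le\big|\Sigma^{-1}(\phi_j(z+rx)-\phi_j(z))-rx\big|+2L_j^2\sigma_j\\
  &\le\big(4j\,2^{-j}+2/j\big)\,r .
\end{align*}
The intervals $[r_j,r_{j-1}]$ cover all small $r$, and $\det A=1$. Taking
$r=2^{-k}$ yields $Q_k(z)\to1$.

\emph{Proof of (ii).}
By \eqref{eq:local} and $\sigma_j\le r_j/j$,
\begin{align*}
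  \frac{f(z+r_jx)-f(z)}{r_j}=BP_j\big(x+O(1/j)\big)
  \qquad\text{uniformly for }|x|\le j .
\end{align*}
Given $S\in\SL$, take a subsequence along which $P_j\to B^{-1}S$.

\emph{Proof of (iii).}
Along the sequence of radii that (ii) provides for $S$,
\begin{align*}
  \frac{\psi(f(\gamma(rt)))-\psi(f(z))}{r}\to
  t\,\nabla\psi(f(z))^TS\,\gamma'(0)
\end{align*}
locally uniformly in $t$. An approximate derivative would thus equal
$\nabla\psi(f(z))^TS\gamma'(0)$ for every $S\in\SL$. For $n\ge2$ this
expression is not constant in $S$, so no such derivative exists.
\end{proof}

\end{document}
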